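# Block Permutation Unit Root Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit root tests over-reject when the noise has a moving average root near one. This paper gives a permutation test whose level holds at every sample size under every strictly stationary $q$-dependent noise, where the user supplies $q$. Linearity, invertibility and moments are not required. Power is studied in a model with an unknown linear trend, under moving average noise of bounded order at most $q$, with i.i.d. innovations of finite variance. At a chosen local alternative, the test attains the semiparametric power envelope, in the local maximin sense. This envelope exceeds the Gaussian one for every non-Gaussian innovation law. It is attained uniformly over the moving average polynomials whose roots are at least $\delta_n$ away from one, provided $q=o(n)$ and $n\delta_n\to\infty$. For innovations with finite Fisher information, the last condition is necessary for any test.

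## 1 Introduction

Since Schwert (1989), a negative Moving Average (MA) coefficient has been the standard example on which unit root tests fail. Remedies include the modified statistics of Perron and Ng (1996) and Ng and Perron (2001), and the bootstrap of Davidson (2010). Zou and Politis (2016) resample with an estimated banded autocovariance matrix. They prove that their test is asymptotically valid under a large family of nonlinear noises, and their simulation shows a reduced but still substantial size distortion. Wardak and Karmakar (2026) take an MA root at distance of order $n^{-1/2}$ from one, following Nabeya and Perron (1994). They show that the modified tests are inefficient there even if the long-run variance is known, and they leave open whether a feasible test reaches the Gaussian envelope.

Two other lines of work are close to this paper. Campbell and Dufour (1995) and Hallin, van den Akker and Werker (2011) give distribution-free tests, for noise without MA dynamics. Jansson (2008) and Zhou, van den Akker and Werker (2019) derive and attain semiparametric power envelopes, with asymptotic validity and away from cancellation.

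We show that one test can combine finite-sample validity, semiparametric efficiency, and uniformity up to the boundary of cancellation. Its level holds under all strictly stationary $q$-dependent noises, the nonlinear counterpart of a banded autocovariance matrix. Some restriction of this kind is unavoidable (Faust, 1996). Its power under finite-order MA noise equals the bound for a statistician who is told the MA polynomial. The polynomial may have multiple roots, roots inside or on the unit circle, and roots approaching one at any rate slower than $1/n$. The test estimates neither the polynomial nor the innovation density.

The construction uses three existing ideas.

- Gaps make blocks of differences independent, in the spirit of the sample splitting of Dufour and Torrès (1998).
- A smooth taper extracts the small random walk component of each block. It is borrowed from the tapered block bootstrap (Paparoditis and Politis, 2001) and from pre-averaging (Jacod et al., 2009).
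- The tapered sums are regressed on shift-invariant features. This is the principle of Pitman's location estimator and of residual augmented least squares (Im, Lee and Tieslau, 2014).

The main new step is that this regression recovers the efficient score even when the MA filter is noninvertible and its gain at frequency zero vanishes in the limit.

Section 2 states the model and derives the power bound. Section 3 presents the test and its main properties. Section 4 treats distant alternatives. All proofs are in the Appendix.

## 2 Model and Power Envelope

We observe $Y_0,\dots,Y_n$, where
$$Y_t=\mu+\beta t+U_t,\qquad U_t=\phi U_{t-1}+V_t, \tag{2.1}$$
and $\mu,\beta$ are unknown. Under $H_0:\phi=1$, the value $U_0$ is arbitrary. Under $H_1:0<\phi<1$, the process $\{U_t\}$ is stationary. All tests are functions of $X_t=Y_t-Y_{t-1}$, $1\le t\le n$. Fix a level $\alpha\in(0,1)$ and a local alternative $\phi=1-c/n$, with $c>0$.

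The first assumption is used for the level and the second for the power.

**Assumption 2.1.** $\{V_t\}$ is strictly stationary, and $\{V_t\}_{t\le0}$ is independent of $\{V_t\}_{t>q}$.

**Assumption 2.2.** $V_t=\sigma\sum_{k=0}^p\theta_k\epsilon_{t-k}$, where $\sigma>0$, $\sum_k\theta_k^2=1$, and the $\epsilon_t$ are i.i.d. with mean zero and variance one. In asymptotic statements, $p\ge1$, $\sigma$ and the law of $\epsilon_t$ are fixed, while $\theta(z)=\sum_k\theta_kz^k$ may vary with $n$.

Let $\Theta(p,\delta)$ be the set of such polynomials with no complex root in $\{z:|z-1|<\delta\}$.

If $\epsilon_t$ has an absolutely continuous density $f$, let $\ell=-f'/f$ and $J=E\ell(\epsilon_t)^2$. Otherwise let $J=\infty$. Put $\kappa=1/J$ and $\bar\ell=\ell/J$, with $\bar\ell=0$ if $J=\infty$. Then $\bar\ell(\epsilon_t)$ and $\epsilon_t-\bar\ell(\epsilon_t)$ are centered and uncorrelated, with variances $\kappa$ and $1-\kappa$. Only the normal law has $\kappa=1$.

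For $\kappa\in(0,1]$, let $A^0$ and $G$ be Brownian motions on $[0,1]$ with variances $\kappa$ and $1-\kappa$, and let $u\sim N(0,1/(2c))$, all independent. Let $P_c$ be the law of $\omega=(A,G)$, where $A(0)=0$ and
$$dA(s)=-c\{u+W(s)\}\,ds+dA^0(s),\qquad W=A+G. \tag{2.2}$$
Let $P_0$ be the law of $(A^0,G)$. This is the experiment of Hansen (1995) and Elliott and Jansson (2003), with $G$ as the covariate and a random initial value. Write $A^\circ(s)=A(s)-sA(1)$, and likewise $G^\circ$ and $W^\circ$.

Define $\pi(c,\kappa)$ as the power of the most powerful level $\alpha$ test of $P_0$ against $P_c$ based on the bridges $(A^\circ,G^\circ)$. Set $\pi(c,0)=1$. The value $\pi(c,1)$ is the Gaussian envelope with a linear trend and a stationary start (Elliott, 1999).

The reduction to bridges comes from the unknown drift and density, as in the invariance arguments of Jansson (2008) and Zhou et al. (2019). Suppose $J<\infty$, and let $h(x)=\ell(x)-x$. By truncation and a bounded correction, choose $h_n\to h$ in $L^2(f)$ with
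$$Eh_n(\epsilon_t)=E\epsilon_th_n(\epsilon_t)=0,\qquad \sup|h_n|=o(n^{1/2}).$$
Given polynomials $\theta_n$, let $E^n_{c',b,\eta}$ be the expectation when $\phi=1-c'/n$, $\beta=\sigma\theta_n(1)bn^{-1/2}$, and the innovation density is $f_{n,\eta}=f(1+\eta n^{-1/2}h_n)$.

Call a sequence of tests $\psi_n$ *locally valid* if $\limsup_nE^n_{0,b,\eta}\psi_n\le\alpha$ for all $(b,\eta)\in\mathbb R^2$. Its *guaranteed power* is $\inf_{b,\eta}\liminf_nE^n_{c,b,\eta}\psi_n$. Such tests may depend on $\sigma$, $\theta_n$ and $f$.

**Theorem 2.1.** *Suppose Assumption 2.2 holds and $J<\infty$.*

*(i) Every locally valid sequence has guaranteed power at most $\pi(c,\kappa)$.*

*(ii) The inequality is strict if $\theta_n(z)$ is proportional to $1-(1-d/n)z$ for a fixed $d>c$.*

*(iii) If $\kappa<1$, then $\pi(c,1)<\pi(c,\kappa)<1$.*

*Parts (i) and (ii) also hold along any subsequence of sample sizes.*

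## 3 Block Permutation Unit Root Test

Split the differences into $N\ge2$ periods of length $M=\lfloor n/N\rfloor>q$, and discard the first $q$ values of each period. Block $j$ is $\{X_{(j-1)M+t}:q<t\le M\}$. For $x\in\mathbb R^N$, let $\|x\|_N^2=N^{-1}\sum_jx_j^2$, and let $\check x$ be $x$ minus its average.

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For a ramp length $r\ge1$, the taper is
$$w_t=\chi\big((t-q)/r\big)\,\chi\big((M+1-t)/r\big),\qquad t\in\mathbb Z.$$

Let $g_1,g_2,\dots$ list all functions $\cos(a'x)$ and $\sin(a'x)$, where $a$ is a rational vector of any length at least two whose entries sum to zero. Order them so that the $k$th vector has length at most $k+1$ and $\ell^1$ norm at most $k$. Adding the same constant to all arguments does not change $g_k$.

**Algorithm 3.1.** [Block permutation unit root test]

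Step 1: let $B_j=M^{-1/2}\sum_{t=1}^Mw_tX_{(j-1)M+t}$. If $\check B=0$, do not reject. Otherwise let $\hat B=\check B/\|\check B\|_N$.

Step 2: for $k\le N$, let $F_{jk}$ be $2^{-k}M^{-1/2}$ times the sum of $g_k$ over all windows of consecutive values that fit in block $j$. Let $\check F$ be this matrix with centered columns.

Step 3: with $\lambda=N^{-1/4}$, let $\hat\xi$ minimize $\|\hat B-\check F\xi\|_N^2+\lambda|\xi|^2$. Let $\hat A=\hat B-\check F\hat\xi$ and $\hat\kappa=\|\hat A\|_N^2\in(0,1]$.

Step 4: compute the three-dimensional Gaussian integral
$$T=E_{u,z_1,z_2}\exp\Big\{-\frac c{\hat\kappa}\sum_{j=1}^N\Gamma_j\Big(\frac{\hat A_j}{\sqrt N}+\frac{z_1}N\Big)-\frac{c^2}{2\hat\kappa}\|\Gamma\|_N^2\Big\}, \tag{3.1}$$
where
$$\Gamma_j=u+N^{-1/2}\sum_{i<j}\hat B_i+\frac{j-1}N(z_1+z_2),$$
and $u,z_1,z_2$ are independent centered normal variables with variances $1/(2c)$, $\hat\kappa$ and $1-\hat\kappa$.

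Step 5: for each permutation $\tau$ of the rows $(\hat B_j,\hat A_j)$, recompute (3.1) and call it $T^\tau$. Reject if the proportion of permutations with $T^\tau\ge T$ is at most $\alpha$.

**Theorem 3.1.** *Under $H_0$ and Assumption 2.1, the rejection probability is at most $\alpha$, for every $n$, $N$ and $r$ as above. If $\{V_t\}$ is only strictly stationary, it is at most $\alpha+(N-1)\beta_V(q+1)$, where $\beta_V$ is the absolute regularity coefficient.*

The power depends on the tuning, through the following condition.

**Condition 3.1.** $q\ge p$, $N\to\infty$, $(q+r)/M\to0$, and $r\delta_n\to\infty$.

**Remark 3.1.** The condition can be met whenever $p\le q=o(n)$ and $n\delta_n\to\infty$. Let $N\to\infty$ with $Nq=o(n)$ and $N^2=o(n\min(\delta_n,1))$, and take $r=n/N^2$. If $q\to\infty$, the same test serves every $p$.

Define the unobservable sums over period $j$,
$$W_j=M^{-1/2}\sum_{t=1}^M\epsilon_{(j-1)M+t},\qquad A_j=M^{-1/2}\sum_{t=1}^M\bar\ell(\epsilon_{(j-1)M+t}).$$
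The next lemma says that Steps 1–3 recover them.

**Lemma 3.1.** *Suppose $H_0$, Assumption 2.2 and Condition 3.1 hold, with $\theta_n\in\Theta(p,\delta_n)$. Let $\varsigma_n$ be the sign of $\theta_n(1)$. Then*
$$\|\varsigma_n\hat B-\check W\|_N+\|\varsigma_n\hat A-\check A\|_N+|\hat\kappa-\kappa|=o_p(1).$$

**Lemma 3.2.** *Suppose in addition that $J<\infty$. Let $T_\infty$ be the likelihood ratio of the bridges for $P_c$ against $P_0$. Then the law of $T$ converges weakly to the $P_0$-law of $T_\infty$. So does the permutation law of $T^\tau$, in probability.*

**Theorem 3.2.** *Suppose Assumption 2.2 and Condition 3.1 hold. Then, whether $J$ is finite or infinite,*
$$\sup_{\theta\in\Theta(p,\delta_n)}\ \sup_{\mu,\beta}\ \big|P_{\phi=1-c/n}(\text{reject})-\pi(c,\kappa)\big|\to0.$$
*If $J<\infty$, then along every sequence $\theta_n\in\Theta(p,\delta_n)$ the test is locally valid and has guaranteed power $\pi(c,\kappa)$.*

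**Remark 3.2.** Suppose $J<\infty$. If $n\delta_n$ is bounded along a subsequence, then $\Theta(p,\delta_n)$ contains the polynomials of Theorem 2.1(ii) along it, for some $d>c$. Hence a test that is locally valid with guaranteed power $\pi(c,\kappa)$ along all sequences in $\Theta(p,\delta_n)$ exists **if and only if $n\delta_n\to\infty$**. Whenever one exists, it can be chosen to have finite-sample level under Assumption 2.1, for any given $q$ with $p\le q=o(n)$.

**Remark 3.3.** For the zero start $\epsilon_t=U_t=0$, $t\le0$, put $u=0$ in (2.2) and (3.1). When $J<\infty$, the proof of Theorem 3.2 applies unchanged, since it conditions on the initial value. The Gaussian envelope is then that of Elliott, Rothenberg and Stock (1996). This answers the attainability question of Wardak and Karmakar (2026) for innovations with finite Fisher information.

## 4 Distant Alternatives

Algorithm 3.1 is designed for $1-\phi$ of order $1/n$. Far from the null its tapered sums are nearly independent, and we make no claim about its power there. A second test covers that range. It uses the sign symmetry argument of Efron (1969).

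**Algorithm 4.1.** [Multiscale test at level $\alpha_0\in(0,1)$]

Step 1: for each $k\ge2$ with $M_k=\lfloor n/2^k\rfloor\ge2(q+1)$, let $S_j=Y_{jM_k}-Y_{(j-1)M_k+q}$, for $1\le j\le2^k$.

Step 2: let $Z_i=(S_{4i-3}-S_{4i-1})(S_{4i-2}-S_{4i})$, for $1\le i\le2^{k-2}$.

Step 3: reject if $(\sum_iZ_i)^2>2\log(2k^2/\alpha_0)\sum_iZ_i^2$ for some $k$.

Under $H_1$, let $\rho=\operatorname{Corr}(U_0,U_q)$ and $\nu=n/\{q+(1-\phi)^{-1}\}$.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 4.1 has level $\alpha_0$ for every $n$. Under $H_1$, the following bounds hold with an absolute constant $C$.*

*(i) If Assumption 2.2 holds with $p\le q$, and $\nu\ge16$ and $\rho\ne0$, its power is at least*
$$1-C\,E\epsilon_t^4\,\frac{\log(\alpha_0^{-1}\log\nu)}{\nu\rho^2}.$$

*(ii) If $\{V_t\}$ is Gaussian white noise, every test with level $\alpha$ under all Gaussian MA($q$) noises has power at most $\alpha+C\rho\{1+n(1-\phi)\}^{1/2}$.*

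In case (ii), $\rho=\phi^q$ and $n(1-\phi)\le\nu\{1+\log(1/\rho)\}$. Up to logarithmic factors, $\nu\rho^2$ therefore decides whether these alternatives can be detected, and allowing nonlinear noise under the null does not move the boundary.

The two tests combine. Run Algorithm 3.1 at level $\alpha-\alpha_0$ and Algorithm 4.1 at level $\alpha_0$, and reject if either does. The level is at most $\alpha$ under Assumption 2.1. If $\alpha_0\to0$, none of the limiting local power in Theorem 3.2 is lost.

## 5 Conclusion

Given a bound on the range of dependence, over-rejection by unit root tests can be removed in finite samples without distributional assumptions. Under finite-order MA noise and an unknown trend, this costs no maximin local power as long as the roots are much farther than $1/n$ from one.

The efficiency holds at one chosen $c$, as for other point-optimal tests. It is uniform in the MA polynomial but pointwise in the innovation law. We have not proved efficiency under nonlinear or infinite-order noise. No simulation is reported, and the choice of tuning parameters in small samples remains to be studied.

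## 6 Appendix

Constants $C$ do not depend on $n$ or $\theta_n$. Changing the signs of both $\hat B$ and $\hat A$ leaves $T$ unchanged, so we write them for $\varsigma_n\hat B$ and $\varsigma_n\hat A$. Let $H$ be the ridge smoother, so that $\hat A=(I-H)\hat B$. Then $0\le H\le I$, and
$$I-H=\lambda(\lambda I+\check F\check F'/N)^{-1},\qquad \|Hx\|_N^2\le\lambda^{-1}|\check F'x/N|^2. \tag{6.1}$$

Let $R_t=\phi R_{t-1}+\epsilon_t$, stationary under $H_1$, and let $\Delta R_t=R_t-R_{t-1}$. Under Assumption 2.2,
$$X_t=\beta+\sigma\sum_k\theta_k\Delta R_{t-k}. \tag{6.2}$$
For a sample $x_1,\dots,x_n$, let $\Xi_n$ consist of the $n^{-1/2}$-scaled partial sum processes of $x_t$ and $\bar\ell(x_t)$, together with $n^{-1}\sum_{s<t}x_s\bar\ell(x_t)$. When $x_t=\epsilon_t$,
$$\Xi_n\Rightarrow\Xi=\Big(W,A,\int_0^1W\,dA\Big)\quad\text{under }P_0, \tag{6.3}$$
by Donsker's theorem and Theorem 2.4 of Chan and Wei (1988).

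For a centered array $Z=(b_j,a_j)_{j\le N}$, put $s_j=(j-1)/N$ and $S_j=N^{-1/2}\sum_{i<j}b_i$. Define
$$Q(Z)=\Big(N^{-1/2}\sum S_ja_j,\ \ N^{-1}\sum S_j^2,\ \ N^{-1}\sum S_j,\ \ N^{-1}\sum s_jS_j,\ \ N^{-1/2}\sum s_ja_j\Big).$$
Its continuous counterpart is
$$Q=\Big(\int W^\circ dA^\circ,\ \int (W^\circ)^2ds,\ \int W^\circ ds,\ \int sW^\circ ds,\ \int s\,dA^\circ\Big),$$
where the first entry is defined by expanding the bridges and using the Itô integral $\int W\,dA$.

Expanding (3.1) gives $T=\Psi_N(Q(\hat B,\hat A),\hat\kappa)$. With $z=z_1+z_2$, the limit of $\Psi_N$ is
$$\begin{aligned}\Psi(Q,\kappa)=E_{u,z_1,z_2}\exp\Big\{&-\frac c\kappa\big[Q_1+zQ_5+z_1(u+Q_3+z/2)\big]\\&-\frac{c^2}{2\kappa}\big[Q_2+2uQ_3+2zQ_4+u^2+uz+z^2/3\big]\Big\}.\end{aligned} \tag{6.4}$$
To justify this, write $z_2=(1-\kappa)^{1/2}y$ with $y$ standard normal. Including the normal densities, the quadratic part of the exponent is
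$$-cu^2-y^2/2-(2\kappa)^{-1}\int_0^1\{z_1+c(u+sz)\}^2ds.$$
It is negative definite in $(u,y,z_1)$. For $\Psi_N$, the integral over $s$ is replaced by a Riemann sum. Hence $\Psi$ is finite and continuous, and $\Psi_N\to\Psi$ locally uniformly on $\mathbb R^5\times(0,1]$.

**Proof of Theorem 3.1.** Under $H_0$ and Assumption 2.1 the blocks are i.i.d. Permuting them permutes the rows $(\hat B_j,\hat A_j)$ and preserves $\hat\kappa$. Among the $N!$ orderings of any given blocks, at most $\alpha N!$ lead to rejection. Exchangeability gives the first claim.

For the second claim, separate one block at a time from the preceding ones. This shows that the joint law of the blocks is within $(N-1)\beta_V(q+1)$ of the product of their marginals in total variation. ∎

**Proof of Lemma 3.1.** The test does not depend on $\beta$, so take $\beta=0$. By a subsequence argument, assume $\theta_n\to\theta$. Then $\theta\ne0$, although $\theta(1)$ may vanish. Since $q\ge p$, block $j$ is a function of the innovations of period $j$. The vectors $(B_j,F_j,W_j,A_j)$ are therefore i.i.d. over $j$, where $F_j=(F_{jk})_k$.

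*The tapered sums.* Let $\mathsf S$ be the forward shift and $v=\theta_n(\mathsf S)w/\theta_n(1)$. Then $v$ is supported on $\{1,\dots,M\}$, and
$$\frac{B_j}{\sigma\theta_n(1)}=M^{-1/2}\sum_tv_t\epsilon_{(j-1)M+t}.$$
If $\zeta_i$ are the roots of $\theta_n$, then $\theta_n(z)/\theta_n(1)=\prod_i\{1+(z-1)/(1-\zeta_i)\}$. Also $|(\mathsf S-1)^kw_t|\le Cr^{-k}$ for $k\le p$. Thus
$$\max_t|v_t-w_t|\le C\sum_{k=1}^p(r\delta_n)^{-k}\to0.$$
Since $w_t=1$ at all but $q+2r$ points of the period,
$$M^{-1}\sum_{t=1}^M(v_t-1)^2\to0. \tag{6.5}$$
The pair $(W_1,A_1)$ converges to a normal pair in law and in second moments, so its squares are uniformly integrable. Hence $\|\check W\|_N^2\to1$ and $\|\check A\|_N^2\to\kappa$ in probability. With (6.5), this gives $\|\hat B-\check W\|_N=o_p(1)$.

*The regression.* Put $G_j=W_j-A_j$. Since $I-H$ is a contraction, it remains to show that $\|(I-H)\check G\|_N$ and $\|H\check A\|_N$ are $o_p(1)$.

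For any fixed finitely supported $\xi$ and large $N$, the definition of ridge regression gives
$$E\|(I-H)\check G\|_N^2\le\operatorname{Var}(G_1-\xi'F_1)+\lambda|\xi|^2.$$
By Lemma 6.1 below, the left side tends to zero.

Adding a constant to all innovations of period one leaves $F_{1k}$ unchanged. If $J<\infty$, integration by parts therefore gives
$$E(A_1F_{1k})=\kappa M^{-1/2}E\sum_{t=1}^M\frac{\partial F_{1k}}{\partial\epsilon_t}=0.$$
If $J=\infty$, then $A_1=0$. The summands of $F_{1k}$ are bounded and $(k+p)$-dependent, so
$$\|F_{1k}-EF_{1k}\|_{L^4}\le C2^{-k}(k+p). \tag{6.6}$$
By Hölder's inequality, the centered variable $A_1(F_{1k}-EF_{1k})$ satisfies the same bound in $L^{4/3}$. The von Bahr–Esseen inequality, summed over $k$, gives $|\check F'\check A/N|=O_p(N^{-1/4})$. By (6.1), $\|H\check A\|_N^2=O_p(N^{-1/4})$. ∎

**Proof of Lemma 3.2.** Let $\hat Z=(\hat B,\hat A)$ and $Z=(\check W,\check A)$. Let $\tau$ be an independent uniform permutation. Lemmas 3.1 and 6.2 give $Q(\tau\hat Z)-Q(\tau Z)=o_p(1)$. The pairs $(\hat Z,Z)$ and $(\tau\hat Z,\tau Z)$ have the same law, so also $Q(\hat Z)-Q(Z)=o_p(1)$.

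The sum $N^{-1}\sum_{i<j}W_iA_j$ differs from $(NM)^{-1}\sum_{s<t\le NM}\epsilon_s\bar\ell(\epsilon_t)$ by the within-period terms. These are centered, with total variance at most $1/N$. Since $NM/n\to1$, (6.3) gives
$$(\Xi_n,Q(\hat Z),T)\Rightarrow(\Xi,Q,\Psi(Q,\kappa)). \tag{6.7}$$
By Lemma 6.3, $\Psi(Q,\kappa)=T_\infty$.

Now let $Z'$ be an independent copy of $Z$. The empirical laws of the rows of $\hat Z$ and of $Z'$ converge in probability to the same normal law, in the quadratic Wasserstein distance. Some reordering of $Z'$ is thus within $o_p(1)$ of $\hat Z$ in $\|\cdot\|_N$. Reordering does not change a permutation law. Lemma 6.2 therefore gives, for bounded Lipschitz $\varphi$,
$$E\big|E\{\varphi(Q(\tau\hat Z))\mid\hat Z\}-E\{\varphi(Q(\tau Z'))\mid Z'\}\big|\to0.$$
Integrating out $Z'$ shows that the first conditional expectation is $E\varphi(Q(Z'))+o_p(1)=E\varphi(Q)+o_p(1)$. The convergence of $\Psi_N$ and $\hat\kappa$ completes the proof. ∎

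**Proof of Theorem 3.2.** It suffices to treat an arbitrary sequence $\theta_n\in\Theta(p,\delta_n)$.

*Case $J<\infty$.* By Lemma 6.3, $T_\infty$ has a continuous null distribution function $\mathcal F$. By Lemma 3.2, the permutation $p$-value is $1-\mathcal F(T)+o_p(1)$ under the null. By (6.7), the test converges jointly with $\Xi_n$ to $\psi^*=1\{1-\mathcal F(T_\infty)\le\alpha\}$. This is the Neyman–Pearson test based on the bridges, and adding linear paths to $\omega$ does not change it.

By (6.2) and Lemma 6.4, the power converges to $\pi(c,\kappa)$ for every $(b,\eta)$. Local validity follows from Theorem 3.1.

*Case $J=\infty$.* We work directly under the alternative, where $\Delta R_t=\epsilon_t-cR_{t-1}/n$. A superscript $0$ marks quantities computed from the null data with the same innovations. The letter $e$ denotes any vector with $\|e\|_N=o_p(1)$.

Let $O_j=n^{-1/2}R_{(j-1)M}$ and $O=(O_1,\dots,O_N)$. The process $n^{-1/2}R_{\lfloor ns\rfloor}$ converges to a stationary Ornstein–Uhlenbeck process. Its largest oscillation within a period is therefore $o_p(1)$, and $\|\check O\|_N$ is bounded away from zero and infinity in probability. By (6.5),
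$$\hat B=a_n\hat B^0-N^{-1/2}(c\check O+e),\qquad a_n=1+o_p(1).$$

The coefficients in $g_k$ sum to zero, and $\|R_{t+i}-R_t\|_{L^2}\le Ci$. Hence
$$\|F_{jk}-F^0_{jk}\|_{L^2}\le C2^{-k}k^2M^{1/2}/n.$$
By (6.1) and (6.6), the operator norm of $H-H^0$ is $O_p(\lambda^{-1}M^{1/2}/n)=o_p(N^{-1/2})$.

The terms $O_j(F_j^0-EF_j^0)$ are martingale differences with bounded second moments. So $|(\check F^0)'\check O/N|=O_p(N^{-1/2})$, and (6.1) gives $\|H^0\check O\|_N=o_p(1)$. It follows that
$$\hat A=a_n\hat A^0-N^{-1/2}(c\check O+e). \tag{6.8}$$
Lemma 3.1 gives $\|\hat A^0\|_N=o_p(1)$, and hence $\hat\kappa=o_p(1)$.

Apply Lemma 6.2 to the exchangeable null arrays. It shows that $Q_1(\hat B^0,\hat A^0)$ and $Q_5(\hat B^0,\hat A^0)$ are $o_p(1)$. It also shows that the $N^{-1/2}$-scaled partial sums of $\hat A^0$ and of $\hat B^0-\check W$ are $o_p(1)$ in $\|\cdot\|_N$. Summation by parts and (6.8) now give
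$$N^{-1/2}\sum_j\Gamma_j\hat A_j=-cN^{-1}\sum_j\Gamma_j\check O_j+o_p(1),$$
uniformly over bounded $(u,z)$. The recursion for $R_t$ gives
$$\Gamma_j=u+O_j-O_1+s_j\{z-(O_{N+1}-O_1)\}+e_j.$$

Fix $\varepsilon\in(0,1)$, and restrict the integral (3.1) to
$$|u-\check O_1|\le\varepsilon,\qquad |z_2-(O_{N+1}-O_1)|\le\varepsilon,\qquad |z_1|\le\hat\kappa^{1/2}.$$
The Gaussian measure of this set is bounded away from zero in probability. On it, $\|\Gamma-\check O\|_N\le2\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary,
$$\hat\kappa\log T\ge(c^2/2)\|\check O\|_N^2-o_p(1). \tag{6.9}$$

For a uniformly permuted array, Lemma 6.2 gives $Q_1,Q_5=o_p(1)$ and $Q_2=O_p(1)$. Suppose $|Q_1|,|Q_5|\le\varepsilon$ and $Q_2\le K$. Then $\|\check\Gamma\|_N^2\ge(z^2/32-K)_+$. Completing the square in the average of $\Gamma$ bounds $\hat\kappa$ times the exponent in (3.1) by
$$c\varepsilon(1+|z|)+z_1^2/2-(c^2/2)(z^2/32-K)_+.$$
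The term $z_1^2/2$ cancels against the density of $z_1$. Integrating over $z_1$ first gives
$$T^\tau\le C_K\hat\kappa^{-1/2}\exp(C_K\varepsilon/\hat\kappa).$$
Thus $\hat\kappa\log T^\tau\le o_p(1)$. By (6.9), the $p$-value tends to zero in probability. ∎

**Proof of Theorem 2.1.** (i) By (6.2), $\psi_n$ is a function of $x_t=\Delta R_t+bn^{-1/2}$, for $1-p\le t\le n$. Pass to a subsequence along which $(\psi_n,\Xi_n)$ converges in law when $x_t=\epsilon_t$. Let $\psi$ be the limit test of Lemma 6.4, and let $\underline\pi$ be the guaranteed power.

Let $\mathcal K$ be the space of pairs of linear paths starting at zero, with second coordinate zero if $\kappa=1$. By Lemma 6.4,
$$E_0\psi(\omega+k)\le\alpha,\qquad E_c\psi(\omega+k)\ge\underline\pi,\qquad k\in\mathcal K. \tag{6.10}$$

We use the Hunt–Stein averaging argument. Let $\Pi$ be a continuous linear projection onto $\mathcal K$, and let $\omega^\perp=\omega-\Pi\omega$. Let $\psi_L(\omega^\perp)$ be the average of $\psi(\omega^\perp+k)$ over a cube of side $L$ in $\mathcal K$. For each $\omega$, it differs from the corresponding average of $\psi(\omega+k)$ by $o(1)$ as $L\to\infty$.

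By dominated convergence, $\psi_L$ has level at most $\alpha+o(1)$ and power at least $\underline\pi-o(1)$. So $\underline\pi$ is at most the power of the best level $\alpha$ test based on $\omega^\perp$. Since $\omega^\perp$ is a function of the bridges, (i) follows.

(ii) For any real $y$, adding $yn^{-1/2}(1-d/n)^t$ to $x_t$ leaves every $X_t$ unchanged. By Lemma 6.4, (6.10) extends to the span of $\mathcal K$ and
$$k_d(s)=\big((1-e^{-ds})/d,\ 0\big).$$
Repeat the averaging with this larger space. The resulting best test depends only on the bridges and is invariant along $k_d$. By Lemma 6.3, its power is below $\pi(c,\kappa)$.

(iii) The laws of $W$ under $P_0$ and $P_c$ do not depend on $\kappa$. The best test based on $W^\circ$ therefore has power $\pi(c,1)$. It is invariant along all directions $(k,-k)$, so Lemma 6.3 gives the first inequality. The second holds because $T_\infty>0$. ∎

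**Lemma 6.1.** *In the setting of Lemma 3.1, suppose $\theta_n\to\theta$. For every $\varepsilon>0$ there is a fixed finitely supported $\xi$ such that*
$$\limsup_n\operatorname{Var}(W_1-A_1-\xi'F_1)\le\varepsilon.$$

**Proof of Lemma 6.1.** *An approximate inverse.* List the nonzero roots of $\theta$ with multiplicity, and append the point $1$. For each point $\zeta$ in the list and an integer $K$, put
$$P_\zeta(z)=\begin{cases}1-K^{-1}\sum_{j=1}^K(z/\zeta)^j,&|\zeta|\ge1,\\ 1-K^{-1}\sum_{j=1}^K(\zeta/z)^j,&|\zeta|<1.\end{cases}$$
Write $\prod_\zeta P_\zeta(z)=1+\sum_je_jz^j$. The coefficients are real, and
$$\sum_je_j=-1,\qquad \|e\|_{\ell^1}\le2^{p+1},\qquad \|e\|_{\ell^2}\le2^{p+1}K^{-1/2}.$$
Since $P_\zeta(\zeta)=0$, the ratio $a(z)=\prod_\zeta P_\zeta(z)/\{\sigma\theta(z)\}$ is a Laurent polynomial with $a(1)=0$. Applied to the noise with polynomial $\theta$, this filter yields $\epsilon_t+y_t$, where $y_t=\sum_je_j\epsilon_{t-j}$.

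*Linearization.* Fix a smooth compactly supported $g$. Let $m_g=Eg'(\epsilon_t)$ and
$$D_t=g(\epsilon_t+y_t)-g(\epsilon_t)-m_gy_t.$$
We claim that
$$\lim_{K\to\infty}\limsup_{M\to\infty}M^{-1}\operatorname{Var}\Big(\sum_{t=1}^MD_t\Big)=0. \tag{6.11}$$
Replace one innovation $\epsilon_i$ by an independent copy $\tilde\epsilon_i$, so that $y_t$ becomes $\tilde y_t$. The change in $D_i$ has $L^2$ norm at most $C\|e\|_{\ell^2}$. For $t\ne i$, the change in $D_t$ is
$$e_{t-i}(\tilde\epsilon_i-\epsilon_i)\{g'(\epsilon_t)-m_g+r_{ti}\},\qquad |r_{ti}|\le C\min(1,|y_t|+|\tilde y_t|).$$

The terms containing $g'(\epsilon_t)-m_g$ are orthogonal, so their sum has $L^2$ norm at most $C\|e\|_{\ell^2}$. The $r_{ti}$ are bounded and tend to zero in probability as $K\to\infty$, uniformly in $t$ and $i$. Since $(\tilde\epsilon_i-\epsilon_i)^2$ is integrable, the remaining terms have total $L^2$ norm $\|e\|_{\ell^1}\,o(1)$.

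For fixed $K$, the sum in (6.11) involves $M+O(1)$ innovations. The Efron–Stein inequality now proves (6.11).

Since $\sum_je_j=-1$, we have $\sum_{t\le M}y_t=-\sum_{t\le M}\epsilon_t+O(1)$ in $L^2$, for fixed $K$. Consequently the difference between
$$M^{-1/2}\sum_{t\le M}g(\epsilon_t+y_t)\qquad\text{and}\qquad M^{-1/2}\sum_{t\le M}\{g(\epsilon_t)-m_g\epsilon_t\} \tag{6.12}$$
has arbitrarily small limiting variance when $K$ is large.

*Choice of $g$.* We can make both $E\{g(\epsilon_t)-\bar\ell(\epsilon_t)\}^2$ and $|m_g-1|$ arbitrarily small. If $J<\infty$, this follows from density in $L^2(f)$ and the identity $m_g=Eg(\epsilon_t)\ell(\epsilon_t)$. If $J=\infty$, it follows by smoothing from the formula
$$J=\sup_g\frac{\{Eg'(\epsilon_t)\}^2}{Eg(\epsilon_t)^2},$$
where the supremum is over compactly supported $C^1$ functions with positive denominator (Huber, 1981, Chapter 4, Theorem 4.2). So the second expression in (6.12) is arbitrarily close in variance to $A_1-W_1$.

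*Passage to the features.* Fix $g$, and then $K$. Under $\theta$, the variable $g(\epsilon_t+y_t)$ is a bounded function of the differences within a window of the noise. The window has a fixed length $L$. By uniqueness of Fourier transforms, this function is an $L^2$ limit of finite linear combinations of those $g_k$ with $L$ arguments.

The approximation errors are $(L+p)$-dependent, so their normalized sums have arbitrarily small variance. For a fixed combination, replacing $\theta$ by $\theta_n$ causes an error of variance $o(1)$, by the same argument. Finally, omitting the $O(q+L)=o(M)$ windows that do not fit in the block causes an error of variance $o(1)$. ∎

**Lemma 6.2.** *Let $x,y\in\mathbb R^N$ be centered, let $|c_{ij}|\le1$, and let $\tau$ be a uniform permutation. Then*
$$E\Big(N^{-1}\sum_{i,j}c_{ij}x_{\tau(i)}y_{\tau(j)}\Big)^2\le C\|x\|_N^2\|y\|_N^2.$$
*In particular, suppose centered arrays $Z,Z'$ are independent of $\tau$, have norms $O_p(1)$, and differ by $o_p(1)$ in $\|\cdot\|_N$. Then $Q(\tau Z)-Q(\tau Z')=o_p(1)$.*

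**Proof of Lemma 6.2.** Take both norms equal to one. The diagonal part is at most one in absolute value. Expand the square of the off-diagonal part, and group the terms by their number $m\in\{2,3,4\}$ of distinct indices.

In each group, the sum of the product of four entries over distinct index values is $O(N^2)$. Indeed, centering replaces the sum over an index that occurs once by minus the sum over the other indices. Repeating this leaves sums in which every index occurs at least twice, and the Cauchy–Schwarz inequality bounds these by $N^2$.

Each expectation is thus $O(N^{2-m})$, and there are $O(N^m)$ terms. This proves the bound. The last claim follows because $Q_1$, $Q_2$ and the squares of the linear statistics $Q_3,Q_4,Q_5$ are bilinear forms of this type. ∎

A *direction* is a pair of smooth paths starting at zero, with second coordinate zero if $\kappa=1$.

**Lemma 6.3.** *Let $\kappa>0$. Then $T_\infty=\Psi(Q,\kappa)$, and its $P_0$-law has no atoms. A level $\alpha$ test based on the bridges has power below $\pi(c,\kappa)$ in each of these cases:*

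*(a) it is invariant along $k_d$ for some $d>c$;*

*(b) $\kappa<1$ and it is invariant along all directions $(k,-k)$.*

**Proof of Lemma 6.3.** By Girsanov's theorem,
$$\frac{dP_c}{dP_0}=E_u\exp\Big\{-\frac c\kappa\int(u+W)\,dA-\frac{c^2}{2\kappa}\int(u+W)^2ds\Big\}.$$
Under $P_0$, the endpoints $A(1),G(1)$ are independent of the bridges and distributed as $z_1,z_2$. Integrating them out gives (6.4). Evaluating that Gaussian integral,
$$\log T_\infty=-(c/\kappa)Q_1-\{c^2/(2\kappa)\}Q_2+\mathcal P(Q_3,Q_4,Q_5),$$
where $\mathcal P$ is a quadratic form plus a constant. For any direction $k$, therefore,
$$\log T_\infty(\omega+yk)=\log T_\infty(\omega)+yD_k(\omega)+y^2\gamma_k,$$
with $D_k$ centered Gaussian and $\gamma_k$ constant. Call $k$ *active* if $\operatorname{Var}D_k>0$.

The direction $k_d$ is active. Choose a smooth $v$ with
$$v(0)=v(1)=\int v\,ds=\int sv\,ds=0,\qquad \int ve^{-ds}ds=1.$$
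If $\kappa<1$, the derivative of $D_{k_d}$ along $(0,v)$ is $-(c/\kappa)(1-c/d)\ne0$. If $\kappa=1$, its derivative along $(v,0)$ is $c^2/d\ne0$. When $\kappa<1$, the direction $(v,-v)$ is active as well, since its linear term is $-(c/\kappa)\int W^\circ v'ds$.

Along an active direction, $\log T_\infty$ is almost surely a nonconstant polynomial in the corresponding Gaussian coordinate. Hence it has no atoms. The most powerful level $\alpha$ test $1\{T_\infty>t_\alpha\}$ is then unique up to null sets.

Suppose a test invariant along an active $k$ were most powerful. By the Cameron–Martin theorem, $1\{T_\infty(\omega+yk)>t_\alpha\}$ would almost surely be constant over integer $y$. If $\gamma_k\ne0$, letting $y\to\infty$ forces $\alpha\in\{0,1\}$. If $\gamma_k=0$, the limits at $+\infty$ and $-\infty$ differ. Both are contradictions. ∎

**Lemma 6.4.** *Let $J<\infty$, and let $\psi_n$ be tests based on $x_{1-p},\dots,x_n$. Suppose $(\psi_n,\Xi_n)\Rightarrow(\psi_\infty,\Xi)$ when $x_t=\epsilon_t$, and let $\psi(\omega)=E(\psi_\infty\mid\omega)$.*

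*Now let $x_t=\Delta R_t+n^{-1/2}b_{nt}$, with $\phi=1-c'/n$, $c'\in\{0,c\}$, and innovation density $f_{n,\eta}$. Suppose the $b_{nt}$ are nonrandom and $\max_t|b_{nt}-b(t/n)|\to0$ for a smooth function $b$. Then $E\psi_n\to E_{c'}\psi(\omega+k)$, where*
$$k(s)=\Big(\int_0^sb(v)\,dv+\eta(1-\kappa)s,\ -\eta(1-\kappa)s\Big).$$

**Proof of Lemma 6.4.** We follow the usual quadratic mean expansion, as in Jansson (2008). Condition on $n^{-1/2}R_{-p}=u_n$, where $u_n\to u$. This value plays no role when $c'=0$. The conditional density of $x_t$ given the past is $f_{n,\eta}(x+m_t)$, where
$$m_t=n^{-1/2}\Big\{c'\Big(u_n+n^{-1/2}\sum_{i<t}x_i-n^{-1}\sum_{i<t}b_{ni}\Big)-b_{nt}\Big\}.$$

We compute the likelihood ratio $L_n$ under the i.i.d. law $f$. There $\max_t|m_t|=O_p(n^{-1/2})$, so by stopping we may suppose $|m_t|\le Kn^{-1/2}$. The function $\sqrt f$ has $L^2$ derivative $-\ell\sqrt f/2$, and translation is continuous in $L^2$. Hence, uniformly over $|m|\le Kn^{-1/2}$,
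$$\Big\|\sqrt{f_{n,\eta}(\cdot+m)}-\sqrt f-\tfrac12(\eta n^{-1/2}h-m\ell)\sqrt f\Big\|_{L^2}=o(n^{-1/2}). \tag{6.13}$$

Put
$$d_t=\eta n^{-1/2}h(x_t)-m_t\ell(x_t),\qquad y_t=2\Big[\{f_{n,\eta}(x_t+m_t)/f(x_t)\}^{1/2}-1\Big],$$
and $I_n=\sum_tE(d_t^2\mid\text{past})$. By (6.13), $\sum_tE\{(y_t-d_t)^2\mid\text{past}\}\to0$. Also $E(y_t\mid\text{past})$ is minus the squared $L^2$ distance between the two root densities. Together with the martingale law of large numbers, these facts give
$$\sum_ty_t=\sum_td_t-I_n/4+o_p(1),\qquad \sum_ty_t^2=I_n+o_p(1),\qquad \max_t|y_t|=o_p(1).$$
Therefore
$$\log L_n=2\sum_t\log(1+y_t/2)=\sum_td_t-I_n/2+o_p(1).$$

By (6.3), $L_n$ converges jointly with $(\psi_n,\Xi_n)$ to the stochastic exponential, at time one, of
$$\kappa^{-1}\int\Big\{b(s)+\eta(1-\kappa)-c'\Big(u+W(s)-\int_0^sb(v)\,dv\Big)\Big\}dA(s)-\eta G.$$
This is the Girsanov density of the solution of (2.2), with parameter $c'$ and given $u$, translated by $k$. It has mean one, so Le Cam's third lemma proves the claim conditionally, for every sequence $u_n\to u$.

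If $c'=c$, then $n^{-1/2}R_{-p}\Rightarrow N(0,1/(2c))$ by the Lindeberg theorem. Integrating over this variable finishes the proof. ∎

**Proof of Theorem 4.1.** Under $H_0$, the $Z_i$ at each scale are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the rejection probability at scale $k$ by $\alpha_0/k^2$. Summing over $k\ge2$ gives the level.

(i) Normalize $\operatorname{Var}U_t=1$. The trend cancels from $Z_i$, so take it to be zero. Choose $k$ with $\nu/8<2^k\le\nu/4$. Then $M_k\ge3\{q+(1-\phi)^{-1}\}$, so this scale is used and $\phi^{M_k-q}\le e^{-1}$.

Since $\operatorname{Cov}(U_0,U_j)=\rho\phi^{j-q}$ for $j\ge q$,
$$\operatorname{Cov}(S_1,S_{1+j})=-\rho\,\phi^{(j-1)M_k}(1-\phi^{M_k-q})^2,\qquad j\ge1.$$
Thus the covariance matrix of the $S_j$ has operator norm at most $8$, and
$$|EZ_i|=|\operatorname{Cov}(S_1,S_2)-\operatorname{Cov}(S_1,S_4)|\ge|\rho|/3.$$

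The sum $\sum_iZ_i$ is a quadratic form in the innovations, with squared Frobenius norm at most $C2^k$. Both its variance and $E\sum_iZ_i^2$ are at most $C2^kE\epsilon_t^4$. Let $I=2^{k-2}$. Acceptance requires
$$\Big|\sum_iZ_i\Big|\le I|\rho|/6\qquad\text{or}\qquad 2\log(2k^2/\alpha_0)\sum_iZ_i^2\ge I^2\rho^2/36.$$
The inequalities of Chebyshev and Markov give (i).

(ii) Take unit noise variance. We may suppose $\rho=\phi^q\le1/8$, since otherwise the bound is trivial. Define
$$D(z)=\frac{\sum_{j=1}^q\phi^{-j}(z^j+z^{-j})}{\sum_{j=1}^q(\phi^{-2j}+1)}.$$
Then $D(\phi)=D(1/\phi)=1$. On the unit circle, $|D|\le4\rho$, and the mean of $D^2$ is at most $C\rho^2(1-\phi)$.

It follows that $\{1-D(z)\}/|1-\phi z|^2$ is a positive trigonometric polynomial of degree $q-1$. Let $U'$ be the Gaussian process with this autocovariance generating function. Its differences form a Gaussian MA($q$) process, so it belongs to the null.

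Whiten both $U$ and $U'$ by the map
$$(U_t)_{0\le t\le n}\mapsto\big((1-\phi^2)^{1/2}U_0,\ (U_t-\phi U_{t-1})_{1\le t\le n}\big).$$
The covariance matrices become $I$ and $I-\mathcal D$, where $\mathcal D$ is the compression of multiplication by $D$ to $n+1$ orthonormal functions. Of these, $n$ have modulus one. Hence
$$\|\mathcal D\|\le1/2,\qquad \operatorname{tr}\mathcal D^2\le C\rho^2\{1+n(1-\phi)\}.$$
The Kullback–Leibler divergence is at most $C\operatorname{tr}\mathcal D^2$, and Pinsker's inequality gives (ii). ∎
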